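# The memory needed to update a robust pseudo-posterior

Claude

*Autonomous unpublished manuscript*

**Abstract** The density power divergence posterior of Ghosh and Basu (2016) can be updated one observation at a time. We determine how much must be remembered between observations. The model is a normal mean with known covariance in fixed dimension $p$, the prior is proper, continuous and positive, and a fraction $\epsilon$ of outliers may be inserted anywhere in the data stream. For small $\epsilon>0$ there is a sharp threshold at
$$\Lambda_n=\frac{(\log n)^{p+1}}{(p+1)!\,(\log\log n)^p}$$
nats. Above it the worst-case total variation error can tend to zero, and below it the error tends to one. Every smooth, bounded and integrable location score that identifies the mean needs at least $(2^{-p}+o(1))\Lambda_n$ nats. For small $\epsilon$, scores arbitrarily close to the density power divergence score attain this bound. For the density power divergence posterior the order $\Lambda_n$ persists up to the breakdown point. Beyond that point, priors with tails like $\exp(-|\theta|^\beta)$ require $n^{\min(1,p/\beta)+o(1)}$ nats.

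**Keywords** Pseudo-posterior · Robustness · Density power divergence · Sequential updating · Memory lower bound

## 1 Introduction

One attraction of Bayesian inference is that data can be discarded once they have been absorbed into the posterior. Ghosh and Basu (2016), hereafter GB, sought to retain this feature in a robust procedure. Their $R^{(\alpha)}$-posterior is built on the density power divergence (DPD) of Basu et al. (1998). Its logarithm is additive in the observations, which distinguishes it from the disparity posterior of Hooker and Vidyashankar (2014). General additive updates are studied by Bissiri et al. (2016), and their robustness by Marusic et al. (2025).

Additivity does not say what it costs to store the current posterior. For a normal mean with a normal prior, the ordinary posterior requires only a running sum, which takes $O(\log n)$ bits when the data have at most polynomial size. Exact summaries of fixed dimension are essentially confined to exponential families (Koopman 1936). We therefore ask how large an approximate summary of the $R^{(\alpha)}$-posterior must be, and how much another robust score could save. For the normal mean, which is the main example of GB, we answer both questions under light contamination, including the leading constants.

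Several ingredients come from earlier work. Taylor coefficients serve as summaries in the fast Gauss transform (Greengard and Strain 1991) and in the approximate sufficient statistics of Huggins et al. (2017). Randomized counters go back to Morris (1978), and Nelson and Yu (2022) determined the order of their memory. Expressions of the shape of $\Lambda_n$ occur as metric entropies of entire functions (Kolmogorov and Tikhomirov 1961). Ohn (2026) studies compressed posteriors under a different criterion, online regret. We know of no earlier memory lower bound for a robust pseudo-posterior.

An entropy count supplies only half of our lower bound. The other half is the cost of preventing small errors from accumulating. To capture it we examine the stream at several time scales, an idea of Braverman et al. (2020), who proved logarithmic lower bounds for sums of random bits. We need a version with the exact constant, for many sums of different magnitudes, and for any fixed probability of success.

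Section 2 sets up the problem. Section 3 states the sharp thresholds and gives the constructions, and Sect. 4 proves the lower bounds. Section 5 treats heavier contamination, and Sect. 6 discusses the scope of the results. The lemma on accumulated errors is proved in the appendix.

## 2 The pseudo-posterior and its updaters

The model is $N_p(\theta,I)$ with $p$ fixed. The prior $\pi$ is a continuous and positive probability density. A score $q:\mathbb R^p\to\mathbb R$ defines
$$Q_n(\theta)=\sum_{i=1}^n q(\theta-X_i),\qquad \Pi_n(\mathrm d\theta)\propto e^{Q_n(\theta)}\pi(\theta)\,\mathrm d\theta. \tag{1}$$
For $\alpha>0$, the $R^{(\alpha)}$-posterior corresponds to
$$q_\alpha(u)=c_\alpha e^{-\alpha|u|^2/2},$$
because the integral term of the DPD does not depend on $\theta$. Our results hold for any $c_\alpha>0$. A proper prior is necessary here, since $Q_n$ is bounded.

Let $Z\sim N_p(0,I)$ and $m(\theta)=Eq(\theta-Z)$. We use the following assumptions.

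(A1) The score $q$ is integrable and twice continuously differentiable. It is bounded, as are its first and second derivatives.

(A2) The function $m$ has a unique maximum at $0$, with $m(0)>0$ and $\nabla^2m(0)$ negative definite.

Both hold for $q_\alpha$, for which
$$m(\theta)=c_\alpha(1+\alpha)^{-p/2}\exp\{-\alpha|\theta|^2/(2+2\alpha)\}. \tag{2}$$

An *$\epsilon$-stream* consists of $n-\lfloor\epsilon n\rfloor$ independent clean draws from $N_p(\theta_0,I)$, among which $\lfloor\epsilon n\rfloor$ further points are inserted. The values and positions of the inserted points may be random and may depend on the clean draws.

An *updater with memory $S$* has at most $e^S$ states. It reads the data once, through arbitrary measurable transitions
$$M_t=\phi_t(M_{t-1},X_t,U),$$
where the random seed $U$ is independent of the stream and is not charged to the memory. From $(M_n,U)$ it produces a distribution $\widehat\Pi_n$. It may depend on $n,q,\pi$ and $\epsilon$. Its error is
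$$\mathrm{err}_n=\sup_{\epsilon\text{-streams}}E\|\widehat\Pi_n-\Pi_n\|_{\rm TV}\in[0,1].$$
The mean $\theta_0$ is fixed. Our constructions do not use it, and our lower bounds hold even if it is known.

We write $L=\log n$, and $B(x,r)$ for a closed ball. For a multi-index $k\in\mathbb N_0^p$, $|k|$ is the sum of its entries. Constants $c,C>0$ do not depend on $n$ and may change between occurrences. For fixed $\kappa>0$, comparison with an integral gives
$$\sum_k(L-2\kappa|k|\log L)_+=\{(2\kappa)^{-p}+o(1)\}\Lambda_n. \tag{3}$$

We need one standard localization fact.

**Lemma 1** *Assume* (A1)–(A2). *For every sufficiently small $r>0$ there are $\epsilon_0,\lambda,c>0$ with the following property. Suppose the data comprise $n-s_n$ clean draws and $s_n\le\epsilon_0n$ other points. With probability tending to one, simultaneously for all values of the other points, $f=Q_n/n$ satisfies*
$$\nabla^2f\preceq-\lambda I\ \text{ on }B(\theta_0,r),\qquad \sup_{|\theta-\theta_0|\ge r/2}f(\theta)\le f(\theta_0)-c. \tag{4}$$
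*On this event $Q_n$ has a unique maximizer $\hat\theta_n$, and*
$$\frac{\mathrm d\Pi_n}{\mathrm d\theta}\le Cn^{p/2}e^{-\lambda n|\theta-\hat\theta_n|^2/2}\ \text{ on }B(\theta_0,r),\qquad \Pi_n(B(\theta_0,r)^c)\le Cn^{p/2}e^{-cn}. \tag{5}$$
*Moreover, $f=EQ_n/n$ satisfies* (4), *whatever the distribution of the other points.*

*Proof* An integrable Lipschitz function vanishes at infinity, so $q$ and $m$ do. By (A2), $m(\cdot-\theta_0)$ satisfies (4) for some constants. The uniform law of large numbers applies to the translates of $q$ over all of $\mathbb R^p$, by one-point compactification. It also applies to their Hessians on the ball. The other points change $f$ and its Hessian by at most $C\epsilon_0$. This proves (4) for both choices of $f$, with smaller constants.

The bounded Hessian and the positivity of $\pi$ give $\int e^{Q_n}\pi\ge cn^{-p/2}e^{Q_n(\hat\theta_n)}$. Together with (4), this gives (5). □

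## 3 Memory under light contamination

Our first theorem gives the requirement of the $R^{(\alpha)}$-posterior. Its leading term is the same for every $\alpha>0$.

**Theorem 1** *Let $q=q_\alpha$ with $\alpha>0$.*

(a) *There is $\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$, memory $(1+o(1))\Lambda_n$ suffices for $\mathrm{err}_n\to0$.*

(b) *For every $\epsilon\in(0,1)$, updaters whose memories satisfy $\limsup S_n/\Lambda_n<1$ have $\mathrm{err}_n\to1$.*

The next theorem shows how far a change of score can lower this requirement.

**Theorem 2** (a) *Let $q$ satisfy* (A1)–(A2) *and let $\epsilon\in(0,1)$. Updaters with $\limsup S_n/\Lambda_n<2^{-p}$ have $\mathrm{err}_n\to1$.*

(b) *Let $\alpha,\delta>0$. There is a spherically symmetric score satisfying* (A1)–(A2) *whose derivatives of orders zero, one and two are uniformly within $\delta$ of those of $q_\alpha$, and for which memory $(2^{-p}+o(1))\Lambda_n$ suffices for $\mathrm{err}_n\to0$ whenever $\epsilon$ is sufficiently small.*

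At the model, the influence function of the posterior mode is $-\{\nabla^2m(0)\}^{-1}\nabla q(\theta_0-x)$, and its covariance is the asymptotic covariance of the mode. Thus the saving by the factor $2^p$ comes with an arbitrarily small change in both quantities.

The constructions use the derivative bound
$$\sup_x|\partial^kq(x)|/k!\le C_0^{|k|+1}|k|^{-\kappa|k|}\quad\text{for all }k, \tag{6}$$
with $0^0=1$. Put $R=\log L$ and $K_1=\lceil6L/\log L\rceil$.

**Lemma 2** *Assume* (6) *with $\kappa\in\{1/2,1\}$, and let $1/L\le\Delta\le n$. There is an updater with memory at most*
$$\sum_{|k|\le K_1}2\log_+\!\big(nL^{-\kappa|k|}/\Delta\big)+o(\Lambda_n) \tag{7}$$
*whose final state determines a polynomial $\widehat Q$ such that*
$$\sup_{|\theta|\le R}\big(|\widehat Q-Q_n|+|\nabla\widehat Q-\nabla Q_n|\big)\le\Delta$$
*with probability tending to one, uniformly over all data sequences.*

*Proof* By (6),
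$$q(\theta-x)=\sum_kc_k(x)(\theta/R)^k,\qquad |c_k(x)|\le\bar c_k:=C_0(C_0R)^{|k|}|k|^{-\kappa|k|}.$$
For large $n$ and $|k|>K_1$ we have $\bar c_k\le C_0L^{-0.4|k|}$. Hence $n\sum_{|k|>K_1}(1+|k|)\bar c_k\le1/n$, and these terms can be discarded. The number of remaining terms is $O((L/\log L)^p)\le L^p$. Uniformly over them,
$$\bar c_k\le e^{o(L)}L^{-\kappa|k|}, \tag{8}$$
because $|k|\log R$ and $|k|\log(L/|k|)$ are $o(L)$.

Let $[y]$ denote the unbiased random rounding of $y$ to an adjacent integer. Then $E|[y]|=|y|$ and $\mathrm{Var}[y]\le|y|$. Set $\Delta_1=\Delta/L^{p+2}$ and $h_k=\Delta_1^2/(n\bar c_k)$. Using independent roundings, maintain the counters
$$G_k=\sum_i[c_k(X_i)/h_k],$$
and let $\widehat Q(\theta)=\sum_{|k|\le K_1}h_kG_k(\theta/R)^k$.

Each $h_kG_k$ is unbiased for $\sum_ic_k(X_i)$ and has variance at most $\Delta_1^2$. Rounding therefore contributes at most $L^{p+1}\Delta_1=\Delta/L$ to the expectation of the supremum in the statement. Markov's inequality gives the required accuracy.

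The absolute increments of $G_k$ have expected sum at most $(n\bar c_k/\Delta_1)^2$. With probability at least $1-1/L$, no counter ever exceeds $L^{p+1}(n\bar c_k/\Delta_1)^2$ in absolute value. Restrict the counters to these ranges and add one failure state. By (8), the memory is bounded by (7). □

*Proof of Theorems 1(a) and 2(b)* Since $q_\alpha(u)=c_\alpha Ee^{\mathrm i\sqrt\alpha Z\cdot u}$, we have $|\partial^kq_\alpha|\le c_\alpha(2\alpha)^{|k|/2}\sqrt{k!}$. Also $k!\ge(|k|/(ep))^{|k|}$. Hence $q_\alpha$ satisfies (6) with $\kappa=1/2$.

For Theorem 2(b), take a smooth radial function $0\le\chi\le1$ that has compact support and equals one near zero. Define
$$q(u)=c_\alpha E\{\chi(Z/A)\cos(\sqrt\alpha\,Z\cdot u)\}.$$
This is a Schwartz function, and its derivatives converge uniformly to those of $q_\alpha$ as $A\to\infty$. Fix a sufficiently large $A$. The formula
$$m(\theta)=c_\alpha E\{\chi(Z/A)e^{-\alpha|Z|^2/2}\cos(\sqrt\alpha\,Z\cdot\theta)\}$$
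gives (A2). Compact support gives $|\partial^kq|\le C^{|k|+1}$, and hence (6) with $\kappa=1$.

In either case apply Lemma 2 with $\Delta=\sqrt n/L$. By (3), the memory is at most $\{(2\kappa)^{-p}+o(1)\}\Lambda_n$. Output the distribution proportional to $\pi e^{\widehat Q}$ on $B(0,R)$. With $g=\widehat Q-Q_n$, this distribution is proportional to $h\Pi_n$, where
$$h(\theta)=\mathbf 1\{|\theta|\le R\}\exp\{g(\theta)-g(\hat\theta_n)\}.$$
For any such reweighting,
$$\|\widehat\Pi_n-\Pi_n\|_{\rm TV}\le\int|h-1|\,\mathrm d\Pi_n. \tag{9}$$
On the events of Lemmas 1 and 2, for large $n$, (5) bounds the right side by
$$C\int e^{-\lambda|y|^2/2}(e^{|y|/L}-1)\,\mathrm dy+Cn^{p/2}e^{-cn+2\sqrt n}.$$
This tends to zero. □

## 4 The lower bounds

We use early outliers to write a polynomial into the gradient of $Q_n$. Later outliers move the posterior to a random location, where it reveals the value of that polynomial. An accurate updater must therefore have accumulated all its coefficients.

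Write $\psi=\partial_1q$, and let $\|\nu\|$ denote the total mass of $|\nu|$. Throughout this section, $\kappa=1/2$ when $q=q_\alpha$, and $\kappa=1$ for a general score satisfying (A1)–(A2).

### 4.1 Writing a polynomial with outliers

**Lemma 3** *There is $r_1\in(0,1]$ such that the following holds for large $n$. There are a function $w\ge1/2$ on $B(0,r_1)$ and signed measures $\nu_k$ with $\nu_k(\mathbb R^p)=0$, indexed by $|k|\le K_0=\lfloor L/\log L\rfloor$, for which*
$$\sup_{|\theta|\le r_1}|\psi*\nu_k(\theta)-\theta^kw(\theta)|\le1/n,\qquad \|\nu_k\|\le e^{o(L)}L^{\kappa|k|}, \tag{10}$$
*uniformly in $k$.*

*Proof* First consider a general score. Its Fourier transform $\hat q$ is continuous and not identically zero. Choose a closed cube $\mathcal D$, with centre $\omega^*$ and half-width $\rho$, such that $\omega_1\hat q(\omega)\ne0$ on $\mathcal D\cup-\mathcal D$.

Wiener's lemma states that if the transform of an integrable function has no zero on a compact set, then its reciprocal agrees on that set with the transform of an integrable function (Reiter and Stegeman 2000). Apply it to $\mathrm i\omega_1\hat q$ multiplied by a smooth cutoff, which is the transform of the convolution of $q$ with a Schwartz function. We obtain an integrable $g$ with $\mathrm i\omega_1\hat q\hat g=1$ on $\mathcal D\cup-\mathcal D$.

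Put $A=(K_0+2)/\rho$ and
$$w(\theta)=\cos(\omega^*\cdot\theta)\prod_{j=1}^p\left\{\frac{\sin(\theta_j/A)}{\theta_j/A}\right\}^{K_0+2}.$$
This is at least $1/2$ on a fixed small ball. The transform of $f_k(\theta)=\theta^kw(\theta)$ is supported in $\mathcal D\cup-\mathcal D$. The inequality $|\sin t/t|\le\min(1,1/|t|)$ gives $\|f_k\|_1\le4^pA^{|k|+p}$.

Let $\nu_k$ have density $\mathrm{Re}(g*f_k)$. Fourier inversion gives $\psi*\nu_k=\partial_1(q*\nu_k)=f_k$. We have $\nu_k(\mathbb R^p)=0$ because $0\notin\mathcal D$, and $\|\nu_k\|\le CL^{|k|+p}$. This proves (10) with $\kappa=1$.

Now let $q=q_\alpha$, which is a multiple of the $N_p(0,I/\alpha)$ density. Convolution with that density sends the Hermite polynomial $E(x+\mathrm iZ/\sqrt\alpha)^k$ to $\theta^k$. A multiple $P_k$ of the polynomial with index $k+(1,0,\ldots,0)$ therefore satisfies
$$\psi*P_k(\theta)=\theta^k,\qquad |P_k(x)|\le C(|x|+C\sqrt{K_0})^{|k|+1}.$$

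Restrict $P_k(x)\,\mathrm dx$ to $|x|\le\rho$, where now $\rho=\sqrt{32L/\alpha}$. The resulting measure has norm at most $C\rho^p(2\rho)^{|k|+1}\le e^{o(L)}L^{|k|/2}$. For $|x|>\rho$, $|\theta|\le1$ and large $n$,
$$|P_k(x)|\le C(2|x|)^{K_0+1}\le Ce^{\alpha|x|^2/8},\qquad |\psi(\theta-x)|\le Ce^{-\alpha|x|^2/4}.$$
So the restriction changes the convolution by at most $Ce^{-\alpha\rho^2/16}=Cn^{-2}$. Finally, make the total mass zero by adding a signed atom at a point of norm $L$. This at most doubles the norm and changes the convolution by $o(1/n)$. Hence (10) holds with $w=1$ and $\kappa=1/2$. □

### 4.2 The cost of accumulating sums

Recording a number in $[0,Na]$ to accuracy $\sqrt N$ takes about $\frac12\log(Na^2)$ nats. The next lemma shows that accumulating it from increments in $[0,a]$ takes twice as much, and that the costs add across coordinates. A *machine* means an updater whose inputs and output are vectors.

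**Lemma 4** *Fix $\eta\in(0,1/10)$ and $A>0$. For each $N$, let $1\le d\le(\log N)^A$, and let $a_1,\ldots,a_d\in(0,1]$ satisfy $Na_k^2\ge N^{7\eta}$. There is a random sequence $u_1,\ldots,u_{2N}$ in $\prod_k[0,a_k]$, with sum $T$, having the following property. If a machine with memory*
$$S\le\sum_{k=1}^d\log(Na_k^2)-7\eta d\log N \tag{11}$$
*reads the sequence and outputs $\widehat T$, then $P(\|\widehat T-T\|_\infty\le N^{1/2+\eta})\to0$, uniformly over such machines.*

The proof is in the appendix.

We also use a bound for polynomials. If $P$ has degree at most $K$, with $K\ge1$, and $E\subset[-1,1]^p$ has volume at least $v_0>0$, then
$$\text{every coefficient of }P\text{ has absolute value at most }C(p,v_0)^K\sup_E|P|. \tag{12}$$
Indeed, the Remez inequality of Brudnyi and Ganzburg (1973) states that $\sup_V|P|\le(4p\,\mathrm{vol}\,V/\mathrm{vol}\,E)^K\sup_E|P|$ for a convex body $V\supset E$. Take $V=[-1,1]^p$. Bernstein's growth inequality, applied in each variable, bounds $P$ on the unit polydisc by $(1+\sqrt2)^{pK}\sup_V|P|$. Cauchy's estimate then gives (12).

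### 4.3 Proof of Theorems 1(b) and 2(a)

By translation, take $\theta_0=0$.

*Step 1: the stream.* There are points $y_0,\ldots,y_p$ such that the matrix $D(\theta)$ with columns
$$\nabla q(\theta-y_j)-\nabla q(\theta-y_0),\qquad 1\le j\le p,$$
is invertible at $\theta=0$. Otherwise some directional derivative of $q$ would be constant, which is impossible for a bounded, integrable, nonzero function. Fix $r\le r_1$ so small that Lemma 1 applies and $D$ is invertible on $B(0,r)$. Fix $\tau>0$ with $3\tau<\min(\epsilon,\epsilon_0)$, and put $N=\lfloor\tau n\rfloor$.

For a small fixed $\eta>0$, let
$$K=\left\lfloor\frac{(1-8\eta)L}{2\kappa\log L}\right\rfloor,$$
and let $d$ be the number of indices with $|k|\le K$. By Lemma 3 we can choose $a_k=e^{-o(L)}L^{-\kappa|k|}\le1$ with $\sum_ka_k\|\nu_k\|\le1$. These numbers meet the conditions of Lemma 4. By (3), and because $dL=O(\Lambda_n)$, the right side of (11) is at least
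$$\{(2\kappa)^{-p}-C\eta-o(1)\}\Lambda_n,$$
with $C$ independent of $\eta$. Under the hypothesis of the theorem we can therefore fix $\eta$ so that $S_n$ satisfies (11) for large $n$.

Let $H_0$ be a probability measure with $H_0\ge\sum_ka_k\nu_k^-$. Then
$$H_u=H_0+\sum_ku_k\nu_k$$
is a probability measure for each $u\in\prod_k[0,a_k]$. Draw the sequence of Lemma 4 and, independently, draw $v$ uniformly from $[0,1/p]^p$. Given these, generate independent observations in the following order:

- one observation from each of $H_{u_1},\ldots,H_{u_{2N}}$;
- $N$ observations from $\sum_{j=1}^pv_j\delta_{y_j}+(1-\sum_jv_j)\delta_{y_0}$;
- $n-3N$ observations from $N_p(0,I)$.

This is an $\epsilon$-stream, in which the unused insertions are drawn from the model.

*Step 2: the location of the posterior.* The conditional expectation of $Q_n/n$ depends only on $(T,v)$. Call it $F_{T,v}$. It is an average of translates of $q$, so its gradient is uniformly bounded and uniformly Lipschitz. By Lemma 1 it has a unique maximizer $\theta(T,v)$, which lies in $B(0,r/2)$.

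Conditionally, $\nabla Q_n(\theta(T,v))$ has mean zero and is a sum of independent bounded terms. It is therefore $O_P(\sqrt n)$, and (4) gives $\hat\theta_n-\theta(T,v)=O_P(n^{-1/2})$. With $\delta_n=L/\sqrt n$, it follows from (5) that
$$E\,\Pi_n\{B(\theta(T,v),\delta_n)\}\to1. \tag{13}$$
The first-order condition for $\theta(T,v)$ reads
$$v=\Gamma_T(\theta(T,v)),\qquad \Gamma_T(\theta)=-(n/N)D(\theta)^{-1}\nabla F_{T,0}(\theta). \tag{14}$$
The maps $\Gamma_T$ are Lipschitz on $B(0,r)$, uniformly in $n$ and $T$.

*Step 3: recovering $T$.* Suppose that $\mathrm{err}_n\le1-2\zeta$ along a subsequence, for some $\zeta>0$. Draw $\tilde\theta$ from $\widehat\Pi_n$. By (13), eventually
$$P(|\tilde\theta-\theta(T,v)|\le\delta_n)\ge\zeta. \tag{15}$$

Using fresh randomness, draw $T'$ from the conditional law of $T$ given $(M_{2N},U)$. Both $v$ and the observations after time $2N$ are independent of $(T,M_{2N},U)$. Consequently $T$ and $T'$ are conditionally independent and identically distributed given $(M_{2N},U,v,\tilde\theta)$. Jensen's inequality and (15) yield
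$$P(|\theta(T,v)-\theta(T',v)|\le2\delta_n)\ge\zeta^2.$$
Let $V$ be the set of $v\in[0,1/p]^p$ for which the inequality inside this probability holds. Since $v$ is independent of $(T,T')$, the set $V$ has relative volume at least $\zeta^2/2$ with probability at least $\zeta^2/2$. Work on that event.

For $v\in V$ and $\theta=\theta(T,v)$, we have $\nabla F_{T,v}(\theta)=0$ and $|\nabla F_{T',v}(\theta)|\le C\delta_n$. Also,
$$n\,\partial_1(F_{T,v}-F_{T',v})=\sum_k(T_k-T_k')\,\psi*\nu_k.$$
Since $|T_k-T_k'|\le n$, (10) implies
$$\Big|\sum_k(T_k-T_k')\theta^k\Big|\le C(n\delta_n+d). \tag{16}$$

Let $E$ be the set of all $\theta\in B(0,r)$ satisfying (16). By (14), $V\subset\Gamma_T(E)$, so the volume of $E$ is bounded below by a positive constant. As $K=o(L)$, (12) gives
$$\|T-T'\|_\infty\le C^K(n\delta_n+d)=n^{1/2+o(1)}\le N^{1/2+\eta}.$$

Finally, consider the machine that reads $u_t$, draws $X_t\sim H_{u_t}$, passes $X_t$ to the updater, and outputs $T'$ after $2N$ steps. It has memory $S_n$ and succeeds with probability at least $\zeta^2/2$. This contradicts Lemma 4. □

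*Remark 1* The output enters the proof only through (15). The same lower bounds therefore apply to computing the posterior mode, or the maximizer $\hat\theta_n$, whenever the output is required to lie within $O(n^{-1/2})$ of $\hat\theta_n$ with probability bounded away from zero on every $\epsilon$-stream. For $q_\alpha$, this maximizer is the minimum DPD estimator.

## 5 Heavier contamination: the role of the prior

We return to $q_\alpha$ and put
$$\epsilon^*=\frac1{1+(1+\alpha)^{p/2}}.$$
By (2), $\epsilon^*$ solves $\epsilon q_\alpha(0)=(1-\epsilon)m(0)$, which is Huber's (1984) equation for the breakdown point of a redescending M-estimator. It is also the point at which the memory becomes polynomial in $n$.

**Theorem 3** *Let $q=q_\alpha$ with $\alpha>0$.*

(a) *If $0<\epsilon<\epsilon^*$, memory $O(\Lambda_n)$ suffices for $\mathrm{err}_n\to0$.*

(b) *Let $\epsilon^*<\epsilon<1$. Suppose that $c_1|\theta|^\beta\le-\log\pi(\theta)\le c_2|\theta|^\beta$ for large $|\theta|$, where $c_1,c_2,\beta>0$. Put $\gamma=\min(1,p/\beta)$. Memory $n^{\gamma+o(1)}$ suffices for $\mathrm{err}_n\to0$. Memory $O(n^{\gamma'})$ with $\gamma'<\gamma$ forces $\liminf\mathrm{err}_n\ge1/2$.*

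The order in (a) is optimal by Theorem 1(b). In (b), a normal prior gives the exponent $1/2$ when $p=1$. When $p\ge2$ it gives the exponent $1$, the same as for storing the whole sample.

*Proof* Write $\mu=(1-\epsilon)m(0)$.

(a) Here $\epsilon q(0)<\mu$. Use the uniform law of large numbers, together with $q\ge0$ and the decay of $m$. With probability tending to one, $Q_n/n\ge\mu-c$ on a small fixed ball about $\theta_0$, and $Q_n/n\le\mu-2c$ outside a large fixed ball. Thus $\Pi_n(B(0,R)^c)\to0$. Apply Lemma 2 with $\Delta=1/L$, and then (9) with $h=\mathbf 1_{B(0,R)}e^{\widehat Q-Q_n}$. The memory (7) is $O(\Lambda_n)$.

(b) *Sufficiency.* Since $0\le Q_n\le nq(0)$, the posterior mass outside the ball of radius $\rho=(Cn)^{1/\beta}$ tends to zero uniformly when $C$ is large. By (9), it is enough to recover $Q_n$ to uniform accuracy $o(1)$ on this ball.

One method stores each observation of norm at most $\rho+L$, rounded to precision $n^{-2}$, and ignores the others. This costs $O(nL)$. A second method covers the ball by $O(\rho^p)$ unit balls. At each centre it accumulates the Taylor coefficients of degree at most $K_1$, rounding every increment to a multiple of $n^{-2}$. The truncation bound in Lemma 2 applies, and the cost is $O(n^{p/\beta}L^{p+1})$. We use the cheaper method.

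*Necessity.* We use the standard indexing argument (Kremer et al. 1999). Fix $\max(\gamma',0)<\gamma''<\gamma$ and let $J=\lceil n^{\gamma''}\rceil$. In the lattice $\theta_0+L\mathbb Z^p$, choose distinct sites $z_1,\ldots,z_J\ne\theta_0$ within distance $CLJ^{1/p}$ of $\theta_0$. On the unit balls about these sites, $-\log\pi=o(n)$. Reserve one further distinct lattice point, other than $\theta_0$, as a *filler* for each time step.

Draw independent fair bits $\xi_1,\ldots,\xi_J$. The stream starts with $J$ blocks of $\lceil L\rceil$ points, which is $o(n)$ points in all. Block $i$ consists of copies of $z_i$ if $\xi_i=1$, and of fillers otherwise. The clean observations come next. Denote their contribution to $Q_n$ by $Q^0$.

Draw $j$ uniformly from $\{1,\ldots,J\}$ and put
$$I_0=\int_{B(\theta_0,1)}e^{Q^0}\pi,\qquad I_1(s)=\int_{B(z_j,1)}e^{sq(\theta-z_j)}\pi(\theta)\,\mathrm d\theta.$$
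Then $\log I_0=n\mu+o_P(n)$, and $\log I_1(s)=sq(0)+o(n)$ uniformly for $s\le n$. Each unit increase in $s$ raises $\log I_1(s)$ by an amount between $q(0)e^{-\alpha/2}$ and $q(0)$.

Choose the least integer $s\ge0$ with $\log I_1(s)\ge\log I_0-\sqrt L$. Then $s/n\to\mu/q(0)<\epsilon$ in probability. Complete the stream with $s$ copies of $z_j$ followed by fillers. If there is no room for the copies, an event of vanishing probability, use only fillers. Our choice of $s$ gives, in probability,
$$I_1(s)/I_0\to0,\qquad I_1(s+\lceil L\rceil)/I_0\to\infty. \tag{17}$$

With probability tending to one, all clean points lie within $L/2$ of $\theta_0$. At any $\theta$, the points at distance at least $L/4$ contribute $o(1)$ in total to $Q_n(\theta)$. The unnormalized posterior masses of $B(\theta_0,1)$ and $B(z_j,1)$ are therefore
$$(1+o(1))I_0\quad\text{and}\quad(1+o(1))I_1(s+\xi_j\lceil L\rceil).$$

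Now take $\theta$ outside these two balls. The initial blocks and the fillers contribute $o(n)$. If $|\theta-z_j|\ge L/4$, the other points contribute at most $n(1-\epsilon)\sup_{|u|\ge1}m(u)+o_P(n)$. Otherwise they contribute at most $sq(0)e^{-\alpha/2}+o(1)$. In both cases $Q_n(\theta)\le n(\mu-c)$, so the unnormalized mass outside the balls is $o_P(I_0)$.

By (17), the posterior concentrates on $B(\theta_0,1)$ when $\xi_j=0$ and on $B(z_j,1)$ when $\xi_j=1$. A draw from $\widehat\Pi_n$ thus identifies $\xi_j$ with probability at least $1-\mathrm{err}_n-o(1)$.

On the other hand, fix the seed and let $M$ be the state after the initial blocks. The bits are independent, so their mutual informations with $M$ sum to at most $S_n$. The index $j$ and all later points are independent of the bits. By Pinsker's inequality, any guess of $\xi_j$ succeeds with probability at most $1/2+\sqrt{S_n/(2J)}=1/2+o(1)$. Comparing the two bounds completes the proof. □

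## 6 Concluding remarks

For a normal mean under light contamination, sequential updating of the $R^{(\alpha)}$-posterior needs a summary whose size exceeds that of the ordinary posterior by a factor of order $(\log n/\log\log n)^p$. Among scores satisfying (A1)–(A2), the size can be reduced by the factor $2^p$ and no further.

The results are asymptotic with $p$ and the score fixed, and the remainder terms decay slowly. The lower bounds use outliers whose distribution changes over time, so they make no claim about identically distributed streams. Integrability is a real restriction when $p>1$, since it excludes scores that are sums of univariate scores. We have not determined the leading constant for $\epsilon_0<\epsilon<\epsilon^*$, or the behaviour at $\epsilon=\epsilon^*$.

## Appendix: Proof of Lemma 4

For a real random variable $W$, put $\mathcal Q(W,\lambda)=\sup_xP(x\le W\le x+\lambda)$. The Kolmogorov–Rogozin inequality (Rogozin 1961) states that, for independent $W_i$ and $0<\lambda\le\Delta$,
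$$\mathcal Q\Big(\sum_iW_i,\Delta\Big)\le\frac{C\Delta}{\lambda}\Big\{\sum_i\big(1-\mathcal Q(W_i,\lambda)\big)\Big\}^{-1/2}, \tag{18}$$
with an absolute constant $C$. Adding an independent variable cannot increase $\mathcal Q$.

*The input.* Put $\sigma=N^{2\eta}$ and $r_k=\lceil\sigma^2/a_k^2\rceil$. For large $N$,
$$\sigma^2\le a_k^2r_k\le2\sigma^2,\qquad r_k\le N/2.$$
Draw $Y_0$ uniformly from $\prod_k[0,Na_k]$, and let each of the first $N$ inputs equal $Y_0/N$. For the last $N$ inputs, divide coordinate $k$ into consecutive runs of length $r_k$. On each complete run it equals $a_k$ times an independent fair bit. On an incomplete final run it is zero.

For $1\le t\le N$, let $Y_{t,k}$ be the total of the run in coordinate $k$ that starts at input $N+t$, or zero if no run starts there. The vectors $Y_0,\ldots,Y_N$ are independent and sum to $T$.

Our bounds will be uniform over deterministic machines, so we may fix the seed. By also storing the $d$ current bits, we obtain a machine with at most $2^de^S$ states that reads $Y_0,\ldots,Y_N$ and has the same output. Let $M_t$ now denote its state after reading $Y_t$. Let $\mathcal E$ be the event $\|\widehat T-T\|_\infty\le N^{1/2+\eta}$.

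*Success forces accuracy on short windows.* Let $b=\lceil N^\eta\rceil$, and let $J$ be the largest integer with $b^{J+1}\le N/4$. Then $J\le1/\eta$ and $b^J>N/(4b^2)$. For integers $t\in(N/4,N/2]$, define
$$W_j(t)=\sum_{t-b^j<s\le t}Y_s\quad(0\le j\le J),\qquad \lambda_j=\sigma b^{(j-1)/2}\quad(1\le j\le J).$$

Given $(M_{t-b^j},M_t)$, choose an interval of length $\lambda_j$ having the largest conditional probability of containing the coordinate $W_{j,k}(t)$. Denote its midpoint by $\varphi_{j,t,k}(M_{t-b^j},M_t)$. Let $\mathcal B_{j,t,k}$ be the event that the interval misses $W_{j,k}(t)$.

Fix $j\ge1$ and $k$, and consider the times $t\in(N/4,N/2]$ in one residue class modulo $b^j$. Their number $B$ satisfies
$$B\ge N/(8b^j)\ge b/2.$$
Condition on $M_N$ and on the states at both ends of each of these $B$ disjoint windows. This fixes $\widehat T$. The conditioning event is an intersection of events, each of which involves just one block of consecutive inputs. The blocks therefore remain independent, and the law of each window depends only on its two bordering states.

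Let $e_0$ be the conditional probability of $\mathcal E$. Let $e_1$ be the conditional probability of $\mathcal B_{j,t,k}$, averaged over the $B$ times. Apply (18) with $\lambda=\lambda_j$ and $\Delta=\max(2N^{1/2+\eta},\lambda_j)$. It gives
$$e_0\sqrt{e_1}\le C\max\left\{\frac{N^{1/2+\eta}}{\lambda_j\sqrt B},\frac1{\sqrt B}\right\}\le CN^{-\eta/2}.$$
The average conditional probability of $\mathcal E\cap\mathcal B_{j,t,k}$ is thus at most
$$\min(e_0,e_1)\le(e_0^2e_1)^{1/3}\le CN^{-\eta/3}.$$
Remove the conditioning, average over the residue classes, and sum over $j$ and $k$. There is then a deterministic time $t$ for which
$$P\Big(\mathcal E\cap\bigcup_{j,k}\mathcal B_{j,t,k}\Big)\le CJdN^{-\eta/3}=o(1). \tag{19}$$
Fix this $t$.

*One state must serve all the windows.* Call coordinate $k$ *active* at level $j\ge1$ if $r_k\le b^{j-1}$. By Hoeffding's inequality, the following bounds hold simultaneously with probability $1-o(1)$:
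$$\Big\|\sum_{s=1}^N(Y_s-EY_s)\Big\|_\infty\le\sigma\sqrt N\log N,$$
and, for every active pair $(j,k)$,
$$|W_{j-1,k}(t)-EW_{j-1,k}(t)|\le\lambda_j\log N.$$

The output is a function of $M_t$ and $Y_{t+1},\ldots,Y_N$. Let $g$ be this function minus $\sum_{s\ge1}EY_s$. Put $V_j=W_j(t)-W_{j-1}(t)$. By (19), apart from an event of probability $o(1)$, success implies the following inequalities with $z=M_t$:
$$\|Y_0-g(z,Y_{t+1},\ldots,Y_N)\|_\infty\le2\sigma\sqrt N\log N, \tag{20}$$
and, for every active pair $(j,k)$,
$$|V_{j,k}+EW_{j-1,k}(t)-\varphi_{j,t,k}(M_{t-b^j},z)|\le2\lambda_j\log N. \tag{21}$$

We bound the probability of (20)–(21) for each fixed state $z$. Expose $Y_{t+1},\ldots,Y_N$ first, and then $Y_0,Y_1,\ldots,Y_t$ in order. Since $Y_0$ is uniform, (20) has conditional probability at most
$$\prod_k\frac{4\sigma\log N}{a_k\sqrt N}. \tag{22}$$

Once the inputs through time $t-b^j$ are exposed, the state $M_{t-b^j}$ is known. So are the outcomes of (20) and of the conditions (21) at levels above $j$. The coordinates of $V_j$ are independent of this information and of one another.

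An active coordinate of $V_j$ is $a_kr_k$ times a fair binomial variable with at least $b^j/(2r_k)$ trials. Each of its atoms has probability at most $(2r_k/b^j)^{1/2}$. Since $\sigma\sqrt{r_k}\le a_kr_k\le\sqrt2\lambda_j$, the interval in (21) contains at most $6(b^{j-1}/r_k)^{1/2}\log N$ atoms. Each active pair therefore contributes a factor of at most
$$9b^{-1/2}\log N. \tag{23}$$

If coordinate $k$ is active at $J_k$ levels, then
$$b^{J_k}\ge\frac{b^J}{br_k}\ge\frac{Na_k^2}{8\sigma^2b^3}.$$
Multiplying (22) and (23), we find that for large $N$ the probability of (20)–(21) is at most
$$\prod_k\frac{C\sigma^2b^{3/2}(9\log N)^{J+1}}{Na_k^2}\le\prod_k\frac{N^{6\eta}}{Na_k^2}.$$
Sum over the at most $2^de^S$ values of $z$ and use (11). This gives
$$P(\mathcal E)\le o(1)+(2N^{-\eta})^d,$$
which tends to zero. □
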